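# A critical Hölder exponent for the unit subgradient method for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the subgradient method of Hu, Yang and Yu for quasiconvex-quasiconcave functions, each player moves along its own unit quasi-subgradient. We ask how much regularity this separate normalization requires on unconstrained strongly convex-strongly concave problems. Suppose that the gradient has modulus of continuity $L(r^\theta+r)$. If $\theta>1/4$, the iterates converge to the saddle point under the diminishing stepsize rule. Under a constant stepsize $v$ they approach it within a tolerance that tends to zero with $v$, uniformly in the function and the dimension. If $\theta<1/4$, there is no such uniform tolerance: with suitable fixed constants, every small $v$ admits a function of $O(\log\log(1/v))$ variables on which the method has a periodic orbit bounded away from the saddle point. Both proofs concentrate on the times at which one player is at a best response, where the normalization is discontinuous.

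*2020 Mathematics Subject Classification.* 65K05, 90C47, 49M37.

*Key words and phrases.* Saddle point problem; subgradient method; normalized gradient; Hölder condition; periodic orbit.

## 1. Introduction

Saddle point problems
$$\min_{x}\max_{y}F(x,y)\tag{1.1}$$
describe Lagrangian duality and zero-sum games. Subgradient methods solve them by a descent step in $x$ and an ascent step in $y$; see [1, 13]. For a quasiconvex function only the direction of a subgradient is meaningful, and Kiwiel [10] analysed minimization with unit normals to the level sets. Hu, Yang and Yu [8] carried this over to (1.1) by giving each player its own unit normal. Under a Hölder condition on $F$, they proved that the saddle value lies between the lower and upper limits of $F(x_k,y_k)$. For a constant stepsize this holds up to a dimension-free tolerance. They left the behaviour of the iterates open.

Their method differs from the classical one even when $F$ is convex-concave. The two partial gradients are divided by different numbers, so the distance to the saddle point can increase, however short the steps are. This suggests a question: *how regular must a strongly convex-strongly concave function be for separate normalization to be harmless?*

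For smooth functions there is a natural Lyapunov function,
$$H=\|\nabla_xF\|+\|\nabla_yF\|.$$
Let $F$ be $C^2$, with nonzero partial gradients in the unit directions $e$ and $f$. Along the flow $\dot x=-e$, $\dot y=f$, the mixed derivatives cancel and
$$\dot H=-\langle e,\nabla^2_{xx}F\,e\rangle+\langle f,\nabla^2_{yy}F\,f\rangle\le0 .$$
This type of computation is known. Hofbauer and Sandholm [6] use it for stable games, and Hough [7] proves convergence of the related Frank–Wolfe method for monotone $C^1$ operators. Other normalized saddle point flows for smooth functions are studied in [2, 5]. Nonconvergence is known for steepest descent of Muon type on nonsmooth convex functions [14], and for descent-ascent under Polyak–Łojasiewicz conditions [12]. These results do not say what happens when $F$ is convex-concave and its gradient exists but cannot be differentiated.

In this paper we show that, for unconstrained strongly convex-strongly concave problems, the answer changes when the Hölder exponent $\theta$ of the gradient crosses $1/4$.

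- For $\theta>1/4$, the function $H$ decreases along the iterates up to an error that vanishes with the stepsize, uniformly over functions with given constants in all dimensions (Theorem 3.4). The iterates converge under every diminishing stepsize rule (Theorem 3.5).
- For $\theta<1/4$, the uniform statement is false. For suitable fixed constants and every small constant stepsize, there is a function on which the method cycles at a fixed distance from the solution (Theorem 4.5). The function and its dimension depend on the stepsize.

Two ideas are borrowed from work on Onsager's conjecture for the Euler equations. Lemma 3.2 adapts the commutator argument of Constantin, E and Titi [3]. The use of a cascade of separated scales to violate an energy law follows the spirit of [4, 9], although the construction here is different. The main difficulty in our setting is the set of times at which a partial gradient vanishes. We control this set by a monotonicity formula (Lemma 2.3), and we exploit it in the counterexample.

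Section 2 contains the notation and the monotonicity formula. Section 3 proves the convergence results, and Section 4 constructs the periodic orbits.

## 2. Notation and preliminary results

All norms are Euclidean. We write $z=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and
$$g=\nabla_xF,\qquad w=\nabla_yF,\qquad a=\|g\|,\qquad b=\|w\|,\qquad H=a+b.$$
The mean of a function $q$ over $[s,t]$ is $\operatorname{avg}_{[s,t]}q$, and $[r]^+=\max\{r,0\}$.

**Definition 2.1** ([8, 10]). A vector $d$ is a quasi-subgradient of a quasiconvex function $\phi$ at $x$ if $\langle d,x'-x\rangle\le0$ whenever $\phi(x')<\phi(x)$. For a quasiconcave function both inequalities are reversed.

For a differentiable convex or concave function, the only unit quasi-subgradient is the normalized gradient, unless the gradient vanishes. In that case every unit vector qualifies, and we speak of a *tie*.

**Definition 2.2.** For $\theta\in(0,1]$ and $L,\mu>0$, let $\mathcal C(\theta,L,\mu)$ be the class of differentiable functions $F:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R$, in any dimensions, that are $\mu$-strongly convex in $x$, $\mu$-strongly concave in $y$, and satisfy
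$$\|\nabla F(z)-\nabla F(z')\|\le L\big(\|z-z'\|^\theta+\|z-z'\|\big)\quad\text{for all }z,z'.$$

The linear term only accommodates the growth forced by strong convexity. Comparing $F(z)$ and $F(z')$ with $F(x',y)$ gives
$$F(z')-F(z)\ge\langle g(z),x'-x\rangle+\langle w(z'),y'-y\rangle+\tfrac\mu2\|z'-z\|^2.\tag{2.1}$$
Such a function has a unique saddle point $z^*$, and
$$\mu\|z-z^*\|\le H(z)\le\sqrt2L\big(\|z-z^*\|^\theta+\|z-z^*\|\big).\tag{2.2}$$

We will use the Poincaré–Miranda theorem [11]: a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces perpendicular to the $i$th axis.

The following lemma shows that $H$ cannot increase on the zero set of $a$. The condition $\gamma>1/2$ will correspond to $\theta>1/4$.

**Lemma 2.3.** *Let $\gamma\in(1/2,1)$, let $a\ge0$ and $b$ be continuous on $[0,T]$, and put $H=a+b$. Assume that*

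(i) *$H$ is nonincreasing on every interval on which $a>0$;*

(ii) *$\operatorname{avg}_{[s,t]}(b-a)\ge b(t)-a(s)-C(t-s)^\gamma$ for all $s<t$;*

(iii) *$\operatorname{avg}_{[s,t]}(b-a)\le b(s)$ for all $s<t$ with $a(t)=0$.*

*Then $H$ is nonincreasing.*

*Proof.* The hypotheses pass to subintervals, so it suffices to show that $M(t)=\max_{[0,t]}H$ is constant. Put
$$d=M-b+a=(M-H)+2a,\qquad Z=\{d=0\}.$$
On $Z$ we have $a=0$ and $b=M$. By (i), $M$ is locally constant outside $Z$. If $d$ vanishes on an initial interval, then $M$ is constant there by (iii). It is therefore enough to prove $M(T)=M(t_0)$ whenever $t_0>0$ and $d(t_0)>0$.

For $\tau\ge t_0$, let $d^*(\tau)$ be the maximum of $d$ between $\tau$ and the first point of $Z\cap[\tau,T]$. Put $d^*(\tau)=\infty$ if there is no such point. For $0<\lambda<d(t_0)$, the set $U_\lambda=\{d^*<\lambda\}$ is a union of disjoint intervals $(s,t]$ with $d(s)=\lambda$ and $t\in Z$. There are finitely many, by uniform continuity, and they cover $Z\cap[t_0,T]$. Hence
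$$M(T)-M(t_0)=\sum_{(s,t]}\big(M(t)-M(s)\big).\tag{2.3}$$

We first bound their total length. Since $d\le2(M-b)$, assumption (iii) gives $\operatorname{avg}_{[s,t]}(M-d)\le M(s)-\lambda/2$. As $M$ is nondecreasing,
$$\operatorname{avg}_{[s,t]}d\ge\lambda/2.\tag{2.4}$$
Let
$$\Theta(\lambda)=\int_{U_\lambda}(\lambda-d^*)=\int_0^\lambda|U_{\lambda'}|\,d\lambda'.$$
By (2.4) and $d^*\ge d$, we have $\Theta(\lambda)\le\lambda|U_\lambda|/2=\lambda\Theta'(\lambda)/2$ almost everywhere. Thus $\Theta(\lambda)/\lambda^2$ is nondecreasing, and as $\lambda\to0$,
$$|U_\lambda|\le\Theta(2\lambda)/\lambda=O(\lambda).\tag{2.5}$$

Next fix $t\in Z\cap[t_0,T]$. For $0<r\le t_0$ put
$$\omega(r)=M(t)-M(t-r)+d(t-r),\qquad\Omega(r)=\int_0^r\omega .$$
Then $\omega(r)=b(t)-(b-a)(t-r)$ and $\omega(r)\ge2a(t-r)$. Assumption (ii) gives $\Omega(r)/r\le\omega(r)/2+Cr^\gamma$, that is, $(\Omega/r^2)'\ge-2Cr^{\gamma-2}$. Integrating from $r$ to $t_0$ yields $\Omega(r)\le C_1r^{1+\gamma}$, with $C_1$ independent of $t$.

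Let $\lambda$ be small and let $(s,t]$ be an interval of $U_\lambda$, of length $r$. By (2.4), $\lambda/2\le\Omega(r)/r\le C_1r^\gamma$. Also $r(M(t)-M(s))\le\Omega(2r)$. Therefore
$$M(t)-M(s)=O(r^\gamma)=O\big(r\lambda^{1-1/\gamma}\big).$$
By (2.3) and (2.5), $M(T)-M(t_0)=O(\lambda^{2-1/\gamma})$, which tends to zero. □

## 3. Convergence above the critical exponent

We study the method of [8] without constraints.

**Algorithm 3.1.** Choose $z_0$ and stepsizes $v_k>0$. Given $z_k$, take unit quasi-subgradients $e_k$ of $F(\cdot,y_k)$ at $x_k$ and $f_k$ of $F(x_k,\cdot)$ at $y_k$, and set
$$x_{k+1}=x_k-v_ke_k,\qquad y_{k+1}=y_k+v_kf_k .$$

Put $t_k=\sum_{i<k}v_i$. We always assume $t_k\to\infty$. The *constant* rule is $v_k\equiv v$, and the *diminishing* rule is $v_k\to0$.

We begin with the basic inequality satisfied in the limit of short steps.

**Lemma 3.1.** *Consider a sequence of runs on functions in $\mathcal C(\theta,L,\mu)$, with $H(z_0)\le1$ and $\sup_kv_k\to0$. Interpolate each run linearly, with $z(t_k)=z_k$, and fix $T>0$. Along a subsequence, $H(z(t))$ converges uniformly on $[0,T]$ to $a+b$. Here $a=\|g\|$, $b=\|w\|$, and $x,y,g,w$ are curves in Hilbert spaces with the following properties.*

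(i) *$x,y$ are $1$-Lipschitz and $g,w$ are $\theta$-Hölder.*

(ii) *$\dot x=-g/a$ where $a>0$, and $\dot y=w/b$ where $b>0$.*

(iii) *For all $s,t$, in either order,*
$$\int_s^t(b-a)\ge\langle g(s),x(t)-x(s)\rangle+\langle w(t),y(t)-y(s)\rangle+\tfrac\mu2\|z(t)-z(s)\|^2.\tag{3.1}$$

*Proof.* Translate so that $z_0=0$. The curves $x(t)$, $y(t)$, $g(z(t))$, $w(z(t))$ are uniformly bounded and satisfy (i) uniformly. By the Arzelà–Ascoli theorem, their inner products within each of the two spaces, as functions of two times, converge uniformly along a subsequence. The limits are positive semidefinite kernels. They are therefore the inner products of curves in two Hilbert spaces, and these curves satisfy (i).

On a compact interval where the limit $a$ is positive, $\|x(t)-x(s)+\int_s^tg/\|g\|\,\|$ tends to zero along the subsequence. This quantity is determined by the inner products, which proves (ii) for $x$. The proof for $y$ is the same. Finally,
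$$F(z_{k+1})-F(z_k)=v_k\big(b(z_k)-a(z_k)\big)+O(v_k^{1+\theta}),$$
so (2.1) passes to the limit as (3.1). □

In the next two lemmas we consider such a limit, with $1/4<\theta<1/2$ and $\gamma=2\theta$.

**Lemma 3.2.** *$H(t)+2\mu t$ is nonincreasing on every interval where $a>0$ and $b>0$.*

*Proof.* We work on a compact subinterval, with $r>0$ small. There $e=g/a$ and $f=w/b$ are $\theta$-Hölder. Hence
$$P_x(s,t)=1-\langle e(s),e(t)\rangle\quad\text{and}\quad P_y(s,t)=1-\langle f(s),f(t)\rangle$$
are $O(|t-s|^\gamma)$. Put $q=b-a$. Applying (3.1) in both orders, with $t=s+r$, gives
$$b(t)-a(s)-Cr^\gamma\le\operatorname{avg}_{[s,t]}q\le b(s)-a(t)+Cr^\gamma .$$
In terms of $R_r(s)=\operatorname{avg}_{[s,s+r]}q-\frac12\big(q(s)+q(s+r)\big)$, this reads
$$2|R_r(s)|\le H(s)-H(s+r)+2Cr^\gamma .$$
The right side is nonnegative and its integral in $s$ is $O(r^\gamma)$. Writing $\Delta_rH=H(\cdot+r)-H$, we conclude that $\|\Delta_rH\|_{L^1}$ and $\|R_r\|_{L^1}$ are $O(r^\gamma)$.

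The identity
$$\Delta_{2r}q(s)-2\Delta_rq(s)=2R_r(s)+2R_r(s+r)-4R_{2r}(s)$$
gives $\|\Delta_rq\|_{L^1}\le\frac12\|\Delta_{2r}q\|_{L^1}+O(r^\gamma)$. Iterating up to a fixed scale and using $\gamma<1$, we get $\|\Delta_rq\|_{L^1}=O(r^\gamma)$. Thus
$$\|\Delta_ra\|_{L^1}+\|\Delta_rb\|_{L^1}=O(r^\gamma).\tag{3.2}$$

Now add the two orders of (3.1):
$$r\Delta_rH(s)+\mu\|\Delta_rz(s)\|^2\le I_x(s)+I_y(s),\tag{3.3}$$
where
$$I_x(s)=\int_0^r\big[a(s+r)P_x(s+r-\rho,s+r)-a(s)P_x(s,s+\rho)\big]d\rho$$
and $I_y$ is defined likewise from $b$ and $P_y$. For a smooth compactly supported $\phi\ge0$, a shift of $s$ in the first term gives
$$\int\phi I_x=\int_0^r\!\!\int\big[\phi(s+\rho-r)a(s+\rho)-\phi(s)a(s)\big]P_x(s,s+\rho)\,ds\,d\rho .$$
By (3.2) this is $O(r^{1+2\gamma})=o(r^2)$, and the same holds for $I_y$. Multiply (3.3) by $\phi/r^2$, integrate, and let $r\to0$. We obtain $-\int\phi'H+2\mu\int\phi\le0$, as required. □

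**Lemma 3.3.** *$H(t)\le[H(0)-\mu t]^+$ on $[0,T]$.*

*Proof.* It suffices to show that $H(t)+\mu t$ is nonincreasing near each time at which $H>0$. By symmetry between the players, we may work on a short interval $J$ on which $b\ge\mu|J|>0$. We apply Lemma 2.3 to $a$ and $b(t)+\mu t$.

Hypothesis (i) follows from Lemma 3.2. Let $s<t$ and $r=t-s$. Since $w/b$ is $\theta$-Hölder on $J$,
$$\langle w(t),y(t)-y(s)\rangle=b(t)r+O(r^{1+\gamma}).$$
Also $\langle g(s),x(t)-x(s)\rangle\ge-a(s)r$, so (3.1) gives hypothesis (ii).

If $a(t)=0$, use (3.1) in the reverse order. With $\rho=\|y(t)-y(s)\|\le r\le b(s)/\mu$, it gives
$$\int_s^t(b-a)\le b(s)\rho-\tfrac\mu2\rho^2\le b(s)r-\tfrac\mu2r^2 .$$
This is hypothesis (iii) for $b(t)+\mu t$. □

We can now return to the iterates.

**Theorem 3.4.** *Let $\theta\in(1/4,1]$, $L,\mu>0$ and $\epsilon\in(0,1/2]$. There is $\bar v>0$, depending only on these four numbers, with the following property. If $F\in\mathcal C(\theta,L,\mu)$ and $v_k\le\bar v$ for all $k$, then every run of Algorithm 3.1 satisfies*
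$$H(z_k)\le[H(z_0)-\mu t_k]^++\epsilon\max\{1,H(z_0)\}\quad\text{for all }k,\tag{3.4}$$
*and $\limsup_k\|z_k-z^*\|\le\epsilon/\mu$.*

*Proof.* Since $\mathcal C(\theta,L,\mu)\subset\mathcal C(\theta',2L,\mu)$ for $\theta'<\theta$, we may assume $\theta<1/2$.

Suppose first that $H(z_0)\le1$. By Lemmas 3.1 and 3.3 and an argument by contradiction, there is $\bar v\le1$ such that
$$H(z_k)\le[H(z_0)-\mu t_k]^++\epsilon/2\quad\text{whenever }t_k\le1/\mu+1 .$$
Some $t_k$ lies in $[1/\mu,1/\mu+1]$, and there $H(z_k)\le\epsilon/2$. Restarting the estimate at this index, and repeating, proves (3.4).

If $R=H(z_0)>1$, apply this case to $F(Rz)/R^2$. This function lies in the same class, and $z_k/R$ is a run for it with stepsizes $v_k/R$.

Finally, repeated use of (3.4) brings $H$ below $1$, after which it is eventually at most $\epsilon$. The last assertion follows from (2.2). □

**Theorem 3.5.** *Let $F\in\mathcal C(\theta,L,\mu)$ with $\theta>1/4$. Under the diminishing stepsize rule, every run of Algorithm 3.1 converges to $z^*$.*

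*Proof.* For each $\epsilon$, apply Theorem 3.4 to a tail of the run. □

**Remark 3.6.** If $\phi$ is strictly increasing, then $\phi\circ F$ has the same quasi-subgradients and saddle point as $F$. The conclusions about $\|z_k-z^*\|$ therefore hold for these quasiconvex-quasiconcave functions too.

**Remark 3.7.** If the vector $(g,-w)$ is normalized as a whole, then $r_k=\|z_k-z^*\|$ satisfies
$$r_{k+1}^2\le r_k^2-\frac{2\mu v_kr_k^2}{L(r_k^\theta+r_k)}+v_k^2\qquad(r_k>0).$$
This gives a uniform vanishing tolerance for every $\theta>0$. The failure in the next section is thus caused by separate normalization.

## 4. Periodic orbits below the critical exponent

This section shows that the exponent $1/4$ in Theorem 3.4 cannot be lowered. We first describe the construction informally.

The function is a sum of oscillators $\kappa_jx_jy_j$ on decreasing scales, called *levels*. When level $j$ reaches a turning point, a wall holds it briefly with $\partial_{x_j}F=0$. The whole step of the minimizing player is then available to level $j+1$, which is set in motion. After level $j$ is released, the gradient of level $j+1$ enlarges the common denominator $a$. This delays $x_j$ while $y_j$ moves on, and so enlarges the orbit of level $j$. Each level is driven in this way by the next, and the finest is driven by the discrete steps themselves. The restriction $\theta<1/4$ lets a level reach its full amplitude while the preceding one waits.

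From now on subscripts denote levels, $\Delta$ denotes the change in one step, and a step takes *time* $v$.

### Scales

Given $\theta\in(0,1/4)$, fix $\vartheta$ with $\max\{\theta,1/5\}<\vartheta<1/4$. Choose $\alpha\in(0,10^{-3}]$ with $2\vartheta(2+\alpha)<1$, and put
$$\zeta=\alpha\big(1-2\vartheta(2+\alpha)\big)/100 .$$
For a small $h_0$ let $h_j=h_0^{(1+\alpha)^j}$. For every sufficiently small $v$ there is $K\ge1$ with
$$h_K^2\le v\le h_K^{3/2},$$
and $K=O(\log\log(1/v))$.

When the level $j$ is understood we omit it and write the subscript $+$ for level $j+1$. Define
$$\delta=h^\vartheta,\quad E=\delta^2,\quad\kappa=\delta/h,\quad\sigma=E/h,\quad\varepsilon=h^\zeta,\quad Q=\log^2h,$$
$$\nu_+=Q\sigma,\qquad D=E_+/\nu_+,\qquad T=\varepsilon^3D .$$
Put $m_j=\sigma_j\delta_j$ for $j\ge1$, and $m_0=\sigma_0^2\delta_0h_0<1$.

The symbols $o(\cdot)$ and $\ll$ refer to $h_0\to0$. They, and the constants in $O(\cdot)$, are uniform in $j$, $K$ and $v$. For $0\le j\le K$, comparison of exponents gives
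$$\begin{gathered}v\le Eh,\qquad\delta h/\varepsilon\ll T,\qquad E_+\ll\varepsilon^2E,\qquad m_+\ll\varepsilon\sigma,\\ \nu_+\ll\varepsilon_+^2\sigma_+,\qquad Q^2\varepsilon_+\ll\varepsilon,\qquad h_+^2/D_+\ll T,\qquad\sigma_0^{-2}\ll D_0 .\end{gathered}\tag{4.1}$$
The last two relations use $2\vartheta(2+\alpha)<1$.

### The function

The variables are $x=(x_0,\dots,x_{K+1},x_*)$ and $y=(y_0,\dots,y_K,y_*)$. Let $g_j,w_j$ be the partial derivatives with respect to $x_j,y_j$. The starred variables stay at zero until the proof of Theorem 4.5.

Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-4,4]$ and vanishes outside $[-5,5]$. Put $\beta(s)=s\omega(s)$. Let $\Omega$ vanish on $[-4,4]$ and satisfy $\Omega''=\|\beta\|_\infty|\beta''|$. The function
$$B(s,t)=\beta(s)\beta(t)+\Omega(s)-\Omega(t)$$
is convex-concave, has a bounded Lipschitz gradient, and equals $st$ on $[-4,4]^2$.

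For $1\le j\le K$ put $u_j=x_j-y_j/\kappa_j$ and $r_j=h_j$. Put $u_{K+1}=x_{K+1}$ and $r_{K+1}=v$. Let $W_j$ be the even $C^{1,1}$ function with $W_j(0)=0$ and
$$W_j''(u)=\begin{cases}m_j,&|u|<4r_j,\\ C_1E_j/r_j,&4r_j<|u|<5r_j,\\0,&|u|>5r_j,\end{cases}$$
where $C_1$ is a large absolute constant. With $c_0=1/\sigma_0$, let
$$F_0=\sigma_0x_0y_0+\tfrac{m_0}2x_0^2-2y_0^2+\tfrac{\sigma_0^2}2\Big(\big[x_0-y_0/\sigma_0-c_0(1+m_0/\sigma_0^2)\big]^+\Big)^2 .$$
Apart from small corrections introduced later, our function is
$$\begin{aligned}F={}&F_0-\Lambda(y_0)+x_*^2-y_*^2+\sum_{j=1}^K\Big[\kappa_jh_j^2B\big(x_j/h_j,y_j/h_j\big)-2y_j^2\Big]\\&+\sum_{j=1}^{K+1}\Big[\tfrac12x_j^2+W_j(u_j)\Big]+\text{controls}.\end{aligned}\tag{4.2}$$

A *control* on level $j\ge1$ is a term
$$\varrho(x_0/c_0)\,\chi(y_0)\,\omega(u_j/r_j)\,p(u_j).$$
Here $\varrho:\mathbb R\to[0,1]$ is a fixed smooth function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. The profile $p$ is convex, with $p(0)=0$ and $|p'|\le P\le E_j$ on $[-5r_j,5r_j]$.

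We call $y_0$ the *clock*. The function $\chi$ rises from $0$ to $1$ over a clock interval of length $\tau$, and later falls back over another such interval, with $\chi'=O(\tau^{-1})$ and $\chi''=O(\tau^{-2})$. On each of these *switching intervals* we add $C_2Pr_j/\tau^2$ to $\Lambda''$, where $C_2$ is a large absolute constant. The resulting increase $C_2Pr_j/\tau$ of $\Lambda'$ is the *cost* of the switch. The function $\Lambda$ vanishes to the left of all switching intervals. Controls on the same level will have disjoint clock supports.

Four profiles are used. In the table, unindexed scales belong to level $j$.

| Profile | $p'(u)$ | $P$ | $\tau$ |
|---|---|---|---|
| kick ($j\le K$) | $-100\varepsilon^2E$ | $100\varepsilon^2E$ | $\varepsilon h$ |
| wall at $c>0$ ($j\le K$) | $\min\{[(\kappa^2-m)u-(\kappa^2+1)c]^+,\,10\sigma T\}$ | $10\sigma T$ | $\varepsilon h$ |
| damping | $\nu_ju$ | $5\nu_jr_j$ | $T_{j-1}/2$ |
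| kink ($j=K+1$) | $E\max\{-1,\min\{1,10u/v-5\}\}$ | $E$ | $T_K/2$ |

The run starts at $x_0=c_0$, $y_0=y^\circ:=-2T_0-\delta_0h_0$, with all other coordinates zero. During the initial episode described below, $\varrho=1$ and the clock increases. We can therefore install the controls successively, ahead of the clock, without changing earlier iterates. A tie is resolved along the $x$-axis of the level currently in motion.

For $1\le j\le K$, the *working region* is $|x_j|\le3h$, $|\kappa y_j|\le10E$. In it,
$$\begin{gathered}g_j=\hat g_j+\chi p'(u_j),\qquad\hat g_j:=\kappa y_j+x_j+mu_j=\kappa y_j+O(\delta E),\\ w_j=\kappa x_j-4y_j-\big(mu_j+\chi p'(u_j)\big)/\kappa=\kappa\big(x_j+O(h^2)\big).\end{gathered}\tag{4.3}$$
When a wall is fully on and its cap $10\sigma T$ is not reached,
$$g_j=\max\{\hat g_j,\ (\kappa^2+1)(x_j-c)\}.\tag{4.4}$$
Level $0$ has a permanent wall. Wherever the controls are locally independent of $x_0$,
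$$g_0=\max\{\sigma_0y_0+m_0x_0,\ (\sigma_0^2+m_0)(x_0-c_0)\}.\tag{4.5}$$

A level is *held* if $x_j$ is at its wall and $g_j=0$. It is *at rest* if its coordinates vanish and its controls are off. A *stop of level $j$*, where $0\le j\le K$, is the following situation.

- Initially the finer levels are at rest. The coarser levels are held throughout.
- Level $j$ is held for time $(2+o(1))T$ and is then *released*: $g_j$ becomes positive and of size $O(\sigma v)$.
- For a further time $2\ell$ we have $\Delta g_j=(1+o(1))\sigma_*v$, where $\sigma_*\in[\varepsilon\sigma,2\sigma]$ and $\ell=E_+/\sigma_*$.

By (4.1), $QD/2\le\ell\ll\varepsilon h$. The *delay* of the stop is $\sum v(1-g_j/a)$, summed over the time $2\ell$ after release. By (4.5), the run begins with a stop of level $0$ with $\sigma_*=\sigma_0$. This stop is the initial episode.

We argue under two standing bounds. First, each level stays in its working region, and $|x_{K+1}|\le3v$. Second, the switches made on levels $\ge j$ during one stop of level $j-1$ cost at most $E_j$ in total. The proofs return both bounds with room to spare, so they hold by induction on the step.

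### The motion of the levels

**Lemma 4.1.** *Throughout the initial episode, $b=1+O(E_0)$ and the clock has speed $1-O(E_1)$. For $1\le j\le K$, from the beginning of a stop of level $j-1$ until its release,*
$$b=\bar b+O(E_j)\quad\text{for a constant }\bar b=1+o(1).\tag{4.6}$$
*During that time define the amplitude of level $j$ by $A^2=x_j^2+2\bar b|y_j|/\kappa$. Suppose that $x_j$ is the only moving $x$-coordinate, that $\varepsilon h\le A\le2h$, and that $|g_j-\kappa y_j|\le\eta E$ with $\delta\le\eta\ll\varepsilon^2$. Then $(x_j,y_j)$ turns around the origin. A half-turn takes time $(2+o(1))A$ and changes $A^2$ by $O(\eta h^2)$.*

*Proof.* By (4.3), $w_i^2=O(E_i)$ for $i\ge1$. The episode lasts for time $O(E_1/\sigma_0)$ and costs at most $E_1$, so $w_0=1+O(E_1)$. This proves the first assertion.

If level $i\ge1$ is held, then $w_i=\text{const}-3y_i$. The same formula holds for level $0$, up to $-\Lambda'$ and the clock derivatives of the controls. During the period in question these extra terms vary by $O(E_j)$. The period has length $O(T_{j-1})=O(E_j)$, and (4.6) follows.

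We now have $\Delta x_j=\pm v$ and $\Delta y_j=v\kappa(x_j+O(Eh))/\bar b$. Outside the strip $|\kappa y_j|\le2\eta E$ we have $\Delta x_j=-v\operatorname{sgn}y_j$, and hence $\Delta(A^2)=O(vEh)$. Inside the strip, $|x_j|=(1+o(1))A$. The strip is therefore crossed in time $O(\eta h^2/A)$, with $\Delta(A^2)=O(vA)$ at each step. Summing proves the claim. □

For $j=0$ we set $\bar b=1$, so that (4.6) also holds for this level. The next lemma converts the motion of level $j+1$ into a delay of level $j$.

**Lemma 4.2.** *Consider a stop of level $j<K$. Suppose that at its release level $j+1$ has amplitude $(1+o(1))h_+$, its damping is on and is kept on, and all finer levels are at rest. Then, by time $\ell$ after release, the delay is at least $D/5$ and $|x_+|+|y_+|\le h^{100}$.*

*Proof.* Write $g=g_j$, so that $a=(g^2+g_+^2)^{1/2}$. By (4.3),
$$g_+=Nx_++\Gamma y_+,\qquad w_+=\Gamma x_+-My_+,$$
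with constants $N=(1+o(1))\nu_+$, $\Gamma=(1+o(1))\kappa_+$ and $M=4+o(1)$. Hence
$$\Delta g_+=v\Big(-\frac{Ng_+}a+\frac{\Gamma w_+}b\Big),\qquad\Delta w_+=-v\Big(\frac{\Gamma g_+}a+\frac{Mw_+}b\Big).$$

Put $\mathcal E=a-g+w_+^2/(2\bar b)$, where $\bar b$ is the constant for level $j$. At release $\mathcal E=(\frac12+o(1))E_+$. In the following time $\varepsilon h_+$ it changes by $O(\sigma_+\varepsilon h_+)=o(E_+)$. After that, as long as $\mathcal E\le E_+$,
$$Eh^{2\alpha}\le g\le a\le4E_+,\qquad g_+^2\le8E_+\mathcal E,\qquad w_+^2\le3\mathcal E .$$
In particular $\Delta g_+=O(v\kappa h^{-3\alpha}\sqrt{\mathcal E})$ and $\Delta w_+=O(vh^{-1-3\alpha}\sqrt{\mathcal E})$.

The remainder in the first-order expansion of $a$ is at most $(g_+\Delta g-g\Delta g_+)^2/(2g^3)$. Both this and $(\Delta w_+)^2$ are $O((v/h)^2h^{-12\alpha}\mathcal E)$. The two first-order terms containing $\Gamma$ cancel up to $O((v/h)Eh^{-3\alpha}\mathcal E)$, by (4.6). Since $v/h\le E$ and $12\alpha<\vartheta$, we obtain
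$$\Delta\mathcal E=-vN\frac{g_+^2}{a^2}-\Big(1-\frac ga\Big)\Delta g+O\Big(\frac{v\delta}h\mathcal E\Big).\tag{4.7}$$
As $\ell\ll h$, the bound $\mathcal E\le E_+$ persists.

Let $\lambda=N/(16\Gamma E_+)$ and $\tilde{\mathcal E}=\mathcal E-\lambda g_+w_+$. From $\nu_+\ll\sigma_+$ we get $\tilde{\mathcal E}=(1+o(1))\mathcal E$ and $N\lambda\ll\Gamma$. The same error estimates give
$$\frac{\Delta\tilde{\mathcal E}}v\le-\frac{Ng_+^2}{a^2}-\frac{\lambda\Gamma w_+^2}b+\frac{\lambda\Gamma g_+^2}a+\frac{\lambda N|g_+w_+|}a+O\Big(\frac\delta h\mathcal E\Big).$$
The third term is at most $Ng_+^2/(4a^2)$. The fourth is at most $Ng_+^2/(4a^2)+N\lambda^2w_+^2$. Also $g_+^2/a^2\ge(a-g)/(4E_+)$. It follows that $\Delta\tilde{\mathcal E}\le-c_1v\tilde{\mathcal E}/D$ for an absolute constant $c_1>0$.

Because $\ell/D\ge\frac12\log^2h$, at time $\ell$ the quantity $\mathcal E$ is smaller than any fixed power of $h$. The linear map $(g_+,w_+)\mapsto(x_+,y_+)$ has bounded norm, so $|x_+|+|y_+|\le h^{100}$.

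Finally, summing (4.7) gives
$$\sum\Big[vN\frac{g_+^2}{a^2}+\Big(1-\frac ga\Big)\Delta g\Big]=\big(\tfrac12+o(1)\big)E_+ .$$
Here $g_+^2/a^2\le2(1-g/a)$ and $\Delta g\ll vN$. The delay is therefore at least $(\frac14-o(1))E_+/\nu_+\ge D/5$. □

**Lemma 4.3.** *At every stop of a level $j\le K$, one can install controls on the finer levels, of total cost at most $\sqrt{\varepsilon_+}\,E_+$, together with corrections, so that the delay is at least $D/5$ and all finer levels are at rest when the stop ends. The corrections have disjoint clock supports, contain the factor $\varrho(x_0/c_0)$, and have Hessians of norm $O(h_0^{90})$.*

*Proof.* We use downward induction on $j$. Steps 1 and 2 produce the delay and make level $j+1$ very small. Step 3 returns it exactly to rest.

*Step 1: the case $j=K$.* Write $s=x_{K+1}$, and switch on the kink at the start of the stop. While level $K$ is held, $s$ alternates between $0$ and $v$; a tie at $s=0$ is resolved upward.

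After release, and while $s$ is within $v/4$ of $\{0,v\}$, we have $|g_+|=E_++O(m_+v)$. The steps of $s$ then alternate in sign. Their lengths $v|g_+|/a$ change by at most $(1+o(1))v^2/\ell$ from one step to the next. Thus the alternation persists for time $\ell/100$. During this time $g_K/a\le1/2$, so the delay is at least $\ell/200\ge D/5$.

Now switch off the kink and then switch on the damping. Since $g_+\le0$ for $s\le0$ and $g_+>0$ for $s\ge v$, we always have $s\in[-v,2v]$. With the damping on, each step multiplies $s$ by $1-(1+o(1))v\nu_+/a$, where $E_+/200\le a\le4E_+$. As $v\ll D$ and $\ell/D\ge Q/2$, we have $|s|\le h^{100}$ at time $\ell$ after release. Each switch costs $O(E_+v/T)\ll\varepsilon_+E_+$.

*Step 2: the case $j<K$.* We bring level $i=j+1$ to full amplitude while level $j$ is held. In this step, unindexed symbols refer to level $i$.

Start with a kick, kept fully on for a clock length $10\varepsilon h$. It ends within time $13\varepsilon h$. Until then $|x|\le13\varepsilon h$ and, by (4.3), $|\kappa y|\le90\varepsilon^2E$. So $g<0$ while the kick is fully on, and $x$ rises at unit speed. At the end $x\ge7\varepsilon h$, and the amplitude lies in $[7\varepsilon h,19\varepsilon h]$.

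Next repeat the following cycle until the amplitude is at least $h$. Wait until $x$ crosses zero upward, with amplitude $A$, and switch on a wall. Its position $c$ is the value of $x$ at the first subsequent step at which, without the wall term, we would have $\hat g\ge-2\kappa^2AT$. The contribution of the switch to $\Lambda$ does not depend on $c$, so this definition is not circular. Lemma 4.1 with $\eta=O(\delta)$, together with (4.1), gives $c=A-O(T)$.

The wall term vanishes along the run until $x\ge c-O(h^2)$, by which time it is fully on. For $x<c$ we still have $g<0$, by (4.4). The coordinate $x$ moves in steps of exactly $v$, so it lands exactly at $c$. At landing $\hat g=-(2+o(1))\kappa^2AT$, and the cap is not reached. Thus $g=0$.

Now $\hat g$ increases at rate $(1+o(1))\sigma_*$, where $\sigma_*=\kappa^2A$. When it becomes positive the wall loses contact and $g=\hat g$. The rate persists for any further time $o(A)$, because $m\ll\varepsilon\sigma$. Hence this is a stop of level $i$, and we apply the induction hypothesis to it.

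At release $x=c$ and $\kappa y=O(\delta E)$. The steps with $y\le0$ change $A^2$ by $O(\delta h^2)$ in total. Once $y>0$,
$$\Delta(A^2)=2vx(1-g/a)+O(vEh).$$
The delay therefore adds at least $(1-o(1))D/5$ to the amplitude, and at most $O(\ell)=o(h)$. When the stop ends, switch off the wall, which is no longer in contact. All other changes of amplitude in the cycle are $O(T+\delta h/\varepsilon)=o(D)$. So each cycle gains at least $D/6$.

After $O(h/D)=O(QE/E_+)$ cycles the amplitude is $(1+o(1))h$. The time used is $O(h^2/D)\ll T_j$ by (4.1), so level $j$ is still held.

Now switch on the damping and wait for the release of level $j$. Lemma 4.1 applies with $\eta=O(\delta+\nu_i/\sigma)$. The amplitude changes by
$$O(\eta T_j)=O(\delta T_j+\varepsilon_j^3h)=o(h).$$
Lemma 4.2 then gives the required delay and smallness.

The kick costs $O(\varepsilon E)$. The walls together cost $O((h/D)\sigma T/\varepsilon)=O(\varepsilon^2E)$. The damping costs $O(\nu_ih^2/T_j)=O(\varepsilon E)$. By induction, the finer levels cost $O(Q\sqrt{\varepsilon_+}\,E)$. By (4.1), the total is $o(\sqrt\varepsilon E)$.

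*Step 3: return to rest.* Unindexed symbols refer to level $j$ again. Put $\rho=h^{100}$ and $\tau=h^{4/3}$. At time $\ell$ after release, add the correction
$$\varrho(x_0/c_0)\,\chi(y_0)\,\omega(x_+)\omega(y_+)\,(\xi_1x_++\xi_2y_+),$$
where $\chi\ge0$ is a fixed smooth bump rescaled to the next clock interval of length $\tau$. Let the parameters range over the box
$$|\xi_1|\le C_3\rho E_+/\tau,\qquad|\xi_2|\le C_3\rho/\tau .$$
Run $\lceil2\tau/v\rceil$ steps. During them $a$ is comparable to $E_+$, so the final state is continuous in $(\xi_1,\xi_2)$. Since $\tau\kappa_+/E_+\to0$, the pair $(x_+,y_+)$ stays $O(\rho)$, and its total change is
$$\Big(-\xi_1\sum v\chi/a,\ \ \xi_2\sum v\chi/b\Big)+o(\rho).$$
The sum $\sum v\chi$ is comparable to $\tau$, because $v\ll\tau$. For a large absolute constant $C_3$, the Poincaré–Miranda theorem gives parameters for which $x_+=y_+=0$ at the end. If $j=K$, omit $y_+$ and $\xi_2$.

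The gradient and Hessian of this correction are $O(h^{90})$. Finally switch off the damping. The level stays at zero, and all this is finished before time $2\ell$. □

### Regularity and closing of the orbit

**Lemma 4.4.** *For small $h_0$, the function constructed above belongs to $\mathcal C(\theta,L,m_0/2)$, with $L$ independent of $v$ and $K$.*

*Proof.* The function is $C^{1,1}$, so we may examine its Hessian almost everywhere.

*Convexity.* For large $C_1$, the sum of $W_j$ and the controls of level $j$ is convex in $u_j$, with second derivative at least $m_j$ on $|u_j|\le5r_j$. The factor $\varrho$ creates an $x_0x_j$ entry $O(\sigma_0E_j)$, supported in this set, and an $x_0x_0$ entry $O(\sigma_0^2E_jr_j)$. After completing squares, the loss in the $x_0$ direction is
$$O\Big(\sigma_0^2\sum_{j\ge1}\big(E_j^2/m_j+E_jr_j\big)\Big)=O(\sigma_0^2\delta_1h_1)\ll m_0 .$$
The corrections are also $o(m_0)$. Thus $F$ is $(m_0/2)$-strongly convex in $x$.

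*Concavity.* For $1\le j\le K$, the same sum has second derivative at most $\frac32\kappa_j^2$ in $u_j$. Hence the $y_jy_j$ entry of $F$ is at most $-5/2$ before corrections. The $y_0y_0$ entry of $F_0$ is at most $-3$. A switch creates a $y_0y_0$ entry $O(Pr_j/\tau^2)$ and, if $j\le K$, a $y_0y_j$ entry $O(P/(\kappa_j\tau))$. Since $P/\kappa_j^2\le r_j$, both are absorbed by $-\Lambda''$ when $C_2$ is large. Thus $F$ is $1$-strongly concave in $y$.

*Hölder continuity.* A map bounded by $S$ and with Lipschitz constant $S/r$ has $\theta$-Hölder constant $O(Sr^{-\theta})$. For the gradient of the $j$th term containing $B$, this gives $O(h_j^{\vartheta-\theta})$.

For $j\le K$, the sum of $W_j$ and its controls has gradient $O(E_j)$ and Hessian $O(E_j/h_j^2)$, which gives $O(h_j^{2(\vartheta-\theta)})$. Level $K+1$ obeys the same bounds as level $K$, because $v\ge h_K^2$. These constants are summable. Apart from $\Lambda$, the remaining terms have Lipschitz gradients with a constant depending only on $h_0$.

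It remains to treat $\Lambda'$. By the table, a switch on level $j\le K$ contributes $O(\sigma_j)$ to $\Lambda''$, and one on level $K+1$ contributes $O(\sigma_K)$. Consider a clock interval of length $r$.

- If $r\le h_K$, then $\Lambda'$ varies by $O(\sigma_Kr)=O(r^\theta)$.
- If $h_{j+1}\le r\le h_j$ with $j<K$, the levels $\le j$ contribute $O(\sigma_jr)=O(E_j)$. Successive stops of level $j$ are at least $\varepsilon_jh_j$ apart, so the interval meets $O(1/\varepsilon_j)$ of them. Each costs at most $E_{j+1}\le\varepsilon_jE_j$. The total is $O(E_j)=O(r^\theta)$.
- If $r\ge h_0$, the variation is at most $E_1\le r^\theta$. □

**Theorem 4.5.** *For every $\theta\in(0,1/4)$ there are $L,\mu,r,\bar v>0$ with the following property. For every $v\in(0,\bar v]$ there is $F\in\mathcal C(\theta,L,\mu)$, of $O(\log\log(1/v))$ variables, on which Algorithm 3.1 with constant stepsize $v$ has a periodic orbit at distance at least $r$ from the saddle point. Both partial gradients are nonzero at every point of this orbit.*

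*Proof.* Apply Lemma 4.3 to the initial stop. At its release, $x_0=c_0$ and $y_0=O(\delta_0h_0)$. The clock has speed $1-O(E_1)$, and $E_1\ell\ll D_0$. So at the end of the stop,
$$c_0+D_0/6\le x_0+y_0\le(1+o(1))c_0 ,$$
and all other coordinates are zero.

From then on $x_0$ and $y_0$ move by $\pm v$, with ties resolved along these axes. For $x_0<c_0$, formula (4.5) gives $\operatorname{sgn}g_0=\operatorname{sgn}y_0$ unless $|y_0|=O(\delta_0h_0)$. Moreover
$$w_0=\sigma_0x_0+O\big(c_0+\sqrt{\varepsilon_1}E_1\big),$$
so by (4.1), $\operatorname{sgn}w_0=\operatorname{sgn}x_0$ unless $|x_0|=o(D_0)$. Thus $|x_0|+|y_0|$ is conserved, except while strips of width $o(D_0)$ around the axes are crossed.

The point therefore travels once around a square. It passes the clock supports of the controls again only near $x_0=-c_0$, where $\varrho=0$. It comes back to the wall $x_0=c_0$ with $y_0\le-D_0/7<y^\circ$. Throughout, $H=1+o(1)$.

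Now fix $h_0$ and let $v\to0$; constants may depend on $h_0$. To close the orbit exactly, we arrange that
$$x_0-c_0\in2v\mathbb Z\quad\text{and}\quad y_0-y^\circ\in2v\mathbb Z\tag{4.8}$$
at some step of this tour. We use the stretch where $x_0<0$ and $c_0/3\le y_0\le2c_0/3$. There both coordinates decrease, $F_0-\Lambda$ is quadratic, and $g_0,w_0$ are bounded away from zero.

Measure time $t$ from the start of this stretch. Fix a smooth $\phi\not\equiv0$ supported in $(0,c_0/4)$, and prescribe
$$x_*=\lambda_1\sqrt v\,\phi(t),\qquad y_*=\lambda_2\sqrt v\,\phi(t).$$
Let $x_0$ and $y_0$ decrease by the amounts that give each player's step length $v$. They then lag behind their former positions by $\big(\frac12\lambda_i^2\int\phi'^2+o(1)\big)v$, for $i=1,2$ respectively. By continuity, bounded $\lambda_1,\lambda_2$ produce any two lags in $[0,2v]$. We choose them so that (4.8) holds at the end of the stretch.

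These prescribed steps are steps of the algorithm provided that
$$\partial_{x_*}F=g_0\,\Delta x_*/\Delta x_0,\qquad\partial_{y_*}F=w_0\,\Delta y_*/\Delta y_0 .$$
On the stretch, $t$ and $x_0$ are affine functions of $y_0$ up to $O(v)$. The required changes of these two derivatives are therefore $\sqrt v\,\psi_i(y_0)+O(v^{3/2})$. Here $\psi_1,\psi_2$ are smooth, have bounded derivatives, and are supported in the clock range of the stretch. Add to $F$ the term
$$\sqrt v\,\big(\psi_1(y_0)x_*+\psi_2(y_0)y_*\big)\,\omega(x_*)\omega(y_*)\,\varrho(-2x_0/c_0).$$
It does not affect the rest of the run. It changes $w_0$ by $O(v)$ on the stretch, so the remaining errors are $O(v^{3/2})$. Remove the error at each iterate of the stretch by adding an affine function times a bump of radius $v/3$ centred there. These bumps have disjoint supports. All the added terms have Hessians $O(\sqrt v)$.

By (4.8), the run now lands exactly on $x_0=c_0$, with $y^\circ-y_0$ a positive multiple of $2v$. There $g=0$, and we resolve the tie by moving $x_*$ to $v$. The next step returns $x_*$ to $0$. Meanwhile $y_0$ increases by $v$ at each step. Repeating this, we arrive exactly at the starting point.

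Finally we remove the ties. Passing to a subcycle if necessary, we may assume that the points of the orbit are distinct. At each of the finitely many ties, add an arbitrarily small multiple of an affine function times a bump, so that the vanishing partial gradient points in the chosen direction. Take the supports so small that they contain no other point of the orbit.

By Lemma 4.4, the resulting function lies in $\mathcal C(\theta,L+1,m_0/4)$ for small $v$. On the orbit $H\ge1/2$, so (2.2) bounds the distance to the saddle point from below, independently of $v$. □

## 5. Conclusion and future work

We have studied the unit subgradient method on unconstrained strongly convex-strongly concave functions with a $\theta$-Hölder gradient. Its worst-case tolerance, taken over all dimensions, vanishes with the stepsize when $\theta>1/4$. For suitable constants it does not vanish when $\theta<1/4$. Above the threshold, the iterates also converge under every diminishing stepsize rule.

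Several questions are not settled here. We do not know what happens at $\theta=1/4$. The function in Theorem 4.5 depends on the stepsize and its dimension grows slowly. That theorem therefore does not decide the threshold in a fixed dimension, or for a single function under diminishing stepsizes. The proof of Theorem 3.4 uses compactness and gives no rate for the tolerance. Constraints and noisy quasi-subgradients also remain to be studied.
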